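# Graph Zeta Function, Uniqueness of Clustered Belief Propagation and Tractable Inference at Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that uniqueness of the fixed point of Loopy Belief Propagation (LBP) throughout a class of bounded-degree models is equivalent to polynomial mixing of the Gibbs sampler, provided that LBP is also run on the models obtained by merging factors. Both properties are equivalent to nonnegativity of the reciprocal graph zeta function at all fixed points. If they fail, the sampler is exponentially slow on some models and approximating the partition function is #BIS-hard. A class is specified by finitely many factors of any arity, a degree bound and an open range of local weights, and it allows variables to be clamped. We treat strictly positive factors on any finite alphabet, when the range includes nearly clamped weights, and downward closed Boolean constraints, when the range is all fugacities below a given value. The mixing bound holds on each compact set of allowed weights whose nonzero entries are bounded below.

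## 1 Introduction

Loopy Belief Propagation (LBP) applies Pearl's algorithm for trees [1] to graphical models with cycles. Its fixed points are the stationary points of the Bethe free energy [2]. The appearance of several fixed points is commonly read as a sign that inference has become difficult.

Watanabe and Fukumizu [3, 4] gave a tool for detecting this event. They identified the Hessian determinant of the Bethe free energy, up to a positive factor, with the reciprocal of a graph zeta function. They also showed that the fixed point is unique if this quantity is positive at every fixed point. These results concern the approximation, and leave open what the sign says about the true distribution.

For antiferromagnetic two-state pairwise models, uniqueness on the regular tree separates efficient approximation [5, 6] from hardness [7, 8]. Polynomial mixing is known below and at that threshold [9–11]. For more states there are hardness theorems [12] and sufficient conditions for mixing, such as [13]. For larger factors, algorithms can succeed where strong spatial mixing fails [14], and the general hardness results require large or unbounded degree [15, 16].

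This paper shows that the sign of the zeta function marks the exact threshold of tractability for the two types of classes defined in Section 2. The sign is tested on all models of the class, with factors merged in all possible ways. The local weights may be restricted to a small range, so the result applies to individual regions of a phase diagram. To our knowledge, no such equivalence was known for general alphabets and arities.

The proof passes through one inequality for the correlation matrices of finite gadgets. Its first application is an entropy inequality that gives polynomial mixing. We build on spectral and entropic independence [9, 17], localization [18] and the shattering argument of [19]. The new point is that correlations need to be bounded only next to clamped variables. No slack from the threshold is required.

Second, we derive uniqueness of the LBP fixed point from the same entropy inequality. Beliefs can be represented by configurations on graph covers [20]. We place two fixed points on one cover and run the Gibbs sampler from each of them.

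Finally, we turn a single gadget that violates the inequality into coexisting phases, slow mixing and a hardness reduction. Random networks and phase gadgets are used in the manner of [7, 12, 21, 22], but we do not need to identify the phases or to assume that they are nondegenerate.

## 2 Classes of models, belief propagation and the Bethe free energy

Fix a finite alphabet $Q$, a finite set $\mathcal F$ of nonnegative rational-valued functions on powers of $Q$, and an integer $d\ge2$. A *model* on $N$ variables is a distribution

$$p(x)=\frac1Z\prod_\alpha f_\alpha(x_\alpha)\prod_i\psi_i(x_i),\qquad Z>0.$$

Each $f_\alpha\in\mathcal F$ is applied to distinct variables, and each variable belongs to at most $d$ factors. The *local weights* $\psi_i$ are identified, by scaling, with probability vectors.

Let $Q_i$ be the set of values that $x_i$ takes with positive probability. The variable is *clamped* if $|Q_i|=1$.

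The *class* $\mathcal C$ consists of all models in which each local weight is a point mass or belongs to a given set $W$. We consider two types of classes.

* **Positive type.** Every $f\in\mathcal F$ is strictly positive, and $W$ is a relatively open subset of the closed probability simplex that contains the point masses.
* **Packing type.** $Q=\{0,1\}$, every $f\in\mathcal F$ is the indicator of a nonempty downward closed set, and $W=\{\psi:\psi(1)/\psi(0)<\lambda\}$ for some $\lambda\in(0,\infty]$.

A set $K$ of allowed weights is *bounded* if it is compact, contains the point masses, and has its nonzero entries bounded away from zero. We write $\mathcal C(K)$ for the models with weights in $K$. A *$\delta$-tilt* of $\psi$ is $\psi e^{g}$ with $|g|\le\delta$. For small $\delta$, the $\delta$-tilts of a bounded set again form a bounded set. The letters $c,C$ denote positive constants that do not depend on the size of a model.

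The *Gibbs sampler* repeatedly resamples a uniformly chosen variable given the others. An *FPRAS* is a randomized algorithm that finds $Z$ within relative error $\delta$ in time polynomial in the input size and $1/\delta$. Since $\mathcal C(K)$ is closed under clamping, it has an FPRAS if and only if it has a polynomial-time approximate sampler [23]. A problem is *#BIS-hard* if approximate counting of independent sets in bipartite graphs reduces to it by an approximation-preserving reduction.

A *clustered model* is obtained by partitioning the factors of a model and replacing each block $\beta$ by the product $\Psi_\beta$ of its factors. Clamped variables are substituted and removed. The partition into singletons gives the original factor graph. LBP updates positive messages on $Q_i$ by

$$\mu_{\beta\to i}(x_i)\propto\sum_{x_{\beta\setminus i}}\Psi_\beta(x_\beta)\prod_{j\in\beta\setminus i}\psi_j(x_j)\prod_{\beta'\ni j,\ \beta'\ne\beta}\mu_{\beta'\to j}(x_j).$$

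The beliefs are $b_i\propto\psi_i\prod_{\beta\ni i}\mu_{\beta\to i}$ and $b_\beta\propto\Psi_\beta\prod_{i\in\beta}b_i/\mu_{\beta\to i}$.

We use the Bethe free energy as a function of $m=(b_i)_i$:

$$F(m)=\sum_\beta\min_{b_\beta}\sum_{x_\beta} b_\beta\log\frac{b_\beta}{\Psi_\beta}+\sum_i\Big((d_i-1)H(b_i)-\sum_{x_i} b_i\log\psi_i\Big).$$

Here $H$ is entropy, $d_i$ counts the blocks containing $i$, and $b_\beta$ ranges over distributions with marginals $b_i$. The domain $\mathcal D$ consists of the positive $m$ for which each $b_\beta$ can be chosen with the same support as $\Psi_\beta$. It is bounded, open and convex.

Each minimum is the Legendre transform of a log partition function with nonsingular covariance, so $F$ is real analytic. Its stationary points correspond bijectively to the LBP fixed points [2]. Replacing $\psi$ by $\psi e^h$ subtracts $h\cdot m$ from $F$.

The fixed points of a given clustered model lie in a compact subset of $\mathcal D$. In the positive type, the ratios within a message are bounded by those of $\Psi_\beta$. In the packing type, $\mu(1)/\mu(0)\le1$ for every message, and the term $x_{\beta\setminus i}=0$ in the update then gives a positive lower bound.

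## 3 Zeta function and the threshold of tractability

### 3.1 Zeta function and the Hessian

Let $\mathcal H_i$ be the space of mean-zero functions in $L^2(b_i)$, and put $\mathcal H=\bigoplus_\beta\bigoplus_{i\in\beta}\mathcal H_i$. The correlation operator $\mathcal R$ on $\mathcal H$ has quadratic form $\sum_\beta\operatorname{Var}_{b_\beta}(\sum_{i\in\beta}g_{\beta,i})$. Let $E:\bigoplus_i\mathcal H_i\to\mathcal H$ copy each function to all blocks containing its variable.

With $\mathcal U=\mathcal R-I$ and $\mathcal M=EE^*-I$, the zeta function of [3, 4] is given by $\zeta^{-1}=\det(I-\mathcal U\mathcal M)$. In orthonormal coordinates $\nabla^2F=I-E^*E+E^*\mathcal R^{-1}E$. Since $I-\mathcal U\mathcal M=\mathcal R-(\mathcal R-I)EE^*$, we recover the formula of those papers:

$$\zeta^{-1}=\det\mathcal R\cdot\det\nabla^2F,\qquad\det\mathcal R>0.\tag{1}$$

### 3.2 Main theorem

**Theorem 1 (Main Theorem).** *For a class $\mathcal C$ of positive or packing type, the following are equivalent.*

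1. *LBP has a unique fixed point on every clustered model of $\mathcal C$.*
2. *$\nabla^2F$ is positive semidefinite at every fixed point of every clustered model of $\mathcal C$.*
3. *$\zeta^{-1}\ge0$ at every fixed point of every clustered model of $\mathcal C$.*
4. *For every bounded $K$, the mixing time of the Gibbs sampler on $\mathcal C(K)$ is bounded by a polynomial in $N$, which may depend on $K$.*

*If these conditions hold, then $\mathcal C(K)$ has an FPRAS for every bounded $K$.*

*If they fail, there is a bounded $K$ for which the mixing time is $e^{\Omega(N)}$ on a sequence of models in $\mathcal C(K)$, and approximating $Z$ on $\mathcal C(K)$ is #BIS-hard. In the packing type, this $\mathcal C(K)$ has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

In particular, condition 4 implies that ordinary LBP has a unique fixed point on every model of the class. We record two consequences.

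**Corollary 1.** *Let $\mathcal F$ be strictly positive, and let $K$ be a finite set of weights that includes the point masses. Then at least one of the following holds.*

* *The Gibbs sampler mixes in polynomial time on all models with weights in $K$.*
* *For every open neighborhood $W$ of $K$, approximating $Z$ with weights in $W$ is #BIS-hard, and some clustered model with these weights has several LBP fixed points.*

*Proof.* The set $K$ is bounded in each such $W$. Apply Theorem 1. ∎

**Corollary 2.** *Consider weighted independent sets, meaning sets that contain no edge, in hypergraphs with edges of size at most $k$ and degrees at most $d$. Let $\lambda_c$ be the supremum of the $\lambda$ for which LBP has a unique fixed point on all clustered models with fugacities below $\lambda$.*

*The Gibbs sampler mixes in polynomial time for fugacities in any fixed compact subinterval of $(0,\lambda_c)$. For each finite $\lambda>\lambda_c$ there is $a>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no FPRAS exists for vertex-dependent fugacities in $[a,\lambda]$.*

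*Proof.* These are classes of packing type. Clamping only deletes vertices and deletes or shrinks edges, so it produces no new models. ∎

### 3.3 A criterion on finite gadgets

An incidence $(\alpha,i)$ is *active* if the functions $f_\alpha(a,\cdot)$, $a\in Q_i$, are not all proportional. Here the remaining arguments range over all of $Q$. An active incidence is a *port* if all other variables of $\alpha$ are clamped.

**Lemma 1.** *Let $(\alpha,i)$ be a port and let $\epsilon>0$ be sufficiently small. Within $\mathcal C$, we can replace $\alpha$ by two factors and some new variables, one of which is a two-valued variable $z$ of degree one. After the other new variables are summed out, the effect is to multiply the weight by the local weight of $z$ and by*

$$\kappa(x_i,z)\propto\kappa_0(z)\,\big(1+\epsilon\,u(x_i)u(z)\big).\tag{2}$$

*Here $\kappa_0>0$ and $u\ge0$ belong to a finite list. The two values of $z$ lie in $Q_i$ and are distinguished by $u$.*

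*Proof.* Let $\xi$ be the clamped values in $\alpha$. In the packing type $f_\alpha(\cdot,\xi)\equiv1$, and we may replace $\xi$ by $0$. Choose $\xi'$ at minimum Hamming distance from $\xi$ such that $u=f_\alpha(\cdot,\xi')/f_\alpha(\cdot,\xi)$ is nonconstant on $Q_i$. Let $S$ be the set of positions where $\xi$ and $\xi'$ differ.

Apply $f_\alpha$ to $(x_i,y)$ and to $(z,y)$, where $y$ is a tuple of new variables. Clamp $y_l=\xi_l$ for $l\notin S$. For $l\in S$, give $y_l$ the weights $(1,t)$ on $(\xi_l,\xi'_l)$. By minimality of $S$, the sum over $y$ is

$$f_\alpha(x_i,\xi)f_\alpha(z,\xi)\big(c(t)+t^{|S|}u(x_i)u(z)\big),$$

where $c(t)$ is a polynomial with $c(0)=1$. All small $t$ are allowed, and they give all small $\epsilon$. ∎

We call this construction a *probe*, and $z$ its *terminal*. We take $\epsilon\le1$ and write the values of $z$ as $0,1$, with their usual meaning in the packing type. There are constants $\eta>0$ and $B>1$, depending only on the class, with two properties:

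* Every terminal weight $(1,w)$ with $0<w<\eta$ is allowed.
* The ratio $\rho(x_i)=\kappa(x_i,1)/\kappa(x_i,0)$ lies in $[B^{-1},B]$.

By (2), $\rho$ is strictly monotone in $u(x_i)$, so it is nonconstant on $Q_i$.

Put $w_0=\eta/(2B^4)$. A *gadget* is a model of $\mathcal C$ with probes attached at some of its ports and with weight $(1,w_0)$ on each terminal. The criterion is:

> **(G)** In every gadget, the correlation matrix of the terminals has largest eigenvalue at most $2$.

Sections 4 and 5 show that (G) implies conditions 1–4. Section 6 shows that its failure refutes all four and gives the hardness statements. This proves Theorem 1.

## 4 Application to mixing of the Gibbs sampler

**Lemma 2.** *Assume (G), and let $K$ be bounded. To each port $e=(\alpha,i)$ of a model $p\in\mathcal C(K)$ we can assign a nonconstant function $v_e:Q_i\to[0,1]$, from a finite list depending on $K$, so that every distribution $\nu$ satisfies*

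$$\sum_e(\mathbb E_\nu v_e-\mathbb E_pv_e)^2\le C\,\mathrm{KL}(\nu\|p).$$

*Proof.* Attach a probe of the same small strength $\epsilon$ at every port. For each probe, divide $\psi_i$ by $\kappa(\cdot,0)+w_0\kappa(\cdot,1)$. Up to scaling this is an $O(\epsilon)$-tilt, so we obtain a gadget. Its original variables still have law $p$. Put $v_e=\Pr(z_e=1\mid x)=w_0\rho/(1+w_0\rho)$. By (G),

$$\operatorname{Var}\Big(\sum_ea_ev_e\Big)\le\operatorname{Var}\Big(\sum_ea_ez_e\Big)\le\tfrac12\|a\|_2^2.$$

For small $\delta$ and $\epsilon$, the same argument applies to every $d\delta$-tilt of the weights. Taylor's formula therefore gives

$$\log\mathbb E_p\exp\Big(\sum_ea_e(v_e-\mathbb E_pv_e)\Big)\le\tfrac14\|a\|_2^2\qquad\text{for }\|a\|_\infty\le\delta.$$

Apply $\mathrm{KL}(\nu\|p)\ge\mathbb E_\nu g-\log\mathbb E_pe^g$ with $g=\sum_e a_ev_e$ and $a_e=\delta(\mathbb E_\nu v_e-\mathbb E_pv_e)$. ∎

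For $\nu$ supported in the support of $p$, define

$$D_i(\nu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_i\mid x_{-i})\,\|\,p(x_i\mid x_{-i})\big),\qquad D(\nu)=\sum_iD_i(\nu).$$

**Theorem 2.** *Assume (G), and let $K$ be bounded. For all $p\in\mathcal C(K)$, all such $\nu$ and all $0<\theta\le1/2$,*

$$\mathrm{KL}(\nu\|p)\le CN^{C}D(\nu),\qquad\mathrm{KL}(\nu\|p)\le C\theta N+\theta^{-C}D(\nu).\tag{3}$$

The proof is in Supplementary Section A. It reveals variables in patterns that create ports. When a fraction $\theta$ of the patterns has been revealed, the ports form a random sample of density $\theta$. Lemma 2 then bounds the relative rate of entropy loss by $C/\theta$, which integrates to a polynomial factor.

Resampling $x_i$ lowers $\mathrm{KL}(\nu\|p)$ by exactly $D_i(\nu)$. By convexity, the laws $\nu_t$ of the Gibbs sampler satisfy

$$\mathrm{KL}(\nu_{t+1}\|p)\le\mathrm{KL}(\nu_t\|p)-D(\nu_t)/N.\tag{4}$$

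The initial divergence is at most $CN$. The first inequality in (3) and Pinsker's inequality now give condition 4, and hence the FPRAS.

## 5 Application to uniqueness of the fixed point

**Lemma 3.** *Assume (G). Let $m$ and $m'$ be fixed points of one clustered model with allowed weights $\psi$ and $\psi e^h$, respectively. Then $h\cdot(m'-m)\ge0$.*

*Proof.* Let $b,b'$ be the two sets of beliefs. Take $M$ copies of each variable and each block. Label the copies by pairs of configurations, with frequencies tending to $b_i\otimes b_i'$ and $b_\beta\otimes b_\beta'$. Consistent rational frequencies with the same supports are dense, so this is possible along a sequence $M\to\infty$. For each incidence $i\in\beta$, match the copies uniformly at random subject to agreement of the labels.

Expanding the blocks gives a factor graph on $N=\Theta(M)$ variables, carrying two configurations $\sigma,\sigma'$. The two choices of weights define models $p,p'$ on it. Both lie in $\mathcal C(K)$ for one finite $K$.

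Run the Gibbs sampler of $p$ from $\sigma$ for $TN$ steps, and let $\nu$ be the resulting law given the labeled graph. Define $\nu'$ from $p'$ and $\sigma'$ in the same way. By (3) and (4),

$$\mathrm{KL}(\nu\|p),\ \mathrm{KL}(\nu'\|p')\le CN\big(\theta+e^{-\theta^CT}\big).\tag{5}$$

We claim that, for fixed $T$, the expected empirical marginals after these steps tend to $m$ and $m'$. A fixed-radius neighborhood of a random copy of a variable in the clustered graph is a tree with probability $1-o(1)$. On it, the law of $\sigma$ tends to the tree distribution with marginals $b$. At an interior variable, the conditional law given all others is proportional to

$$b_i^{1-d_i}\prod_{\beta\ni i}b_\beta\ \propto\ \psi_i\prod_{\beta\ni i}\Psi_\beta.$$

Thus interior updates preserve this distribution. Influence from distance $r$ requires a path of $r$ updates in increasing time order. Such a path exists with probability at most $(CT)^r/r!$. Letting $M\to\infty$ and then $r\to\infty$ proves the claim.

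Let $X$ count the values taken by the copies of each variable, so that $p'\propto pe^{h\cdot X}$. Then

$$h\cdot(\mathbb E_{\nu'}X-\mathbb E_\nu X)=\mathrm{KL}(\nu\|p')+\mathrm{KL}(\nu'\|p)-\mathrm{KL}(\nu\|p)-\mathrm{KL}(\nu'\|p').$$

Average over the graph, divide by $M$, and use (5). This gives $h\cdot(m'-m)\ge-C(\theta+e^{-\theta^CT})$. Let $T\to\infty$ and then $\theta\to0$. ∎

**Theorem 3.** *Condition (G) implies conditions 1, 2 and 3.*

*Proof.* Every $m\in\mathcal D$ is a fixed point for the weights $\psi e^{\nabla F(m)}$. These weights are allowed on an open set $\mathcal O$ that contains all fixed points for $\psi$. By Lemma 3,

$$(\nabla F(m')-\nabla F(m))\cdot(m'-m)\ge0\qquad(m,m'\in\mathcal O).\tag{6}$$

Hence $\nabla^2F\succeq0$ on $\mathcal O$. This gives condition 2, and (1) gives condition 3.

Suppose that $m\ne m'$ are fixed points, and put $m_s=m+s(m'-m)$. For small $s>0$, apply (6) to $(m,m_s)$ and to $(m',m_s)$. We obtain $\nabla F(m_s)\cdot(m'-m)=0$, so $F(m_s)=F(m)$.

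Near $m$, the function $F$ is convex and is minimized at $m$. Therefore $\nabla F(m_s)=0$ for small $s>0$. By analyticity, the whole intersection of this line with $\mathcal D$ consists of fixed points. This contradicts the compactness noted in Section 2. A fixed point exists by Brouwer's theorem, so condition 1 holds. ∎

## 6 Application to slow mixing and hardness

In this section (G) fails. Fix a gadget with terminals $z_1,\dots,z_k$ whose correlation matrix $R$ has an eigenvalue above $2$. Let $g(z)$ be its total weight given the terminals, with their local weights omitted. Put

$$P(w)=\sum_zg(z)\prod_lw_l^{z_l},\qquad\nu_w(z)=\frac{g(z)\prod_lw_l^{z_l}}{P(w)}.$$

Writing $P=P_0+w_lP_1$, set $\pi_l(w)=P_1/P_0\in[B^{-1},B]$.

Given $A\subseteq\{1,\dots,k\}$, form the *double* from two copies of the gadget. For $l\in A$, identify the two terminals $l$ and give the common variable weight $(1,\omega_l)$. For $l\notin A$, give each terminal weight $(1,w_l)$. Treat each copy as one block. Every positive solution of

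$$w_l=\omega_l\pi_l(w)\qquad(l\in A)\tag{7}$$

gives an LBP fixed point, in which $(1,w_l)$ is the weight entering each block at terminal $l$.

**Lemma 4.** *Conditions 2 and 3 fail.*

*Proof.* Since $2I-R$ is not positive semidefinite, some principal minor $\det(2I-R_A)$ is negative. Choose $\omega_l\le Bw_0<\eta$ so that $w\equiv w_0$ solves (7). The operator $\mathcal M$ exchanges the two incidences of each shared terminal and vanishes elsewhere. Hence $\zeta^{-1}=\det(2I-R_A)\det R_A<0$. Now use (1). ∎

For a distribution $\nu$ on $\{0,1\}^k$ with means $m_l$, define

$$\Phi(\nu)=\mathbb E_\nu\log g+H(\nu)+\sum_{l\notin A}m_l\log w_l+\frac12\sum_{l\in A}\big(m_l\log\omega_l-H(m_l)\big),$$

where $H(m_l)$ is binary entropy. Let $\Phi^*=\max\Phi$. Call the parameters *admissible* if $0<\omega_l<\eta/B$ on $A$ and $0<w_l<\eta$ off $A$.

**Lemma 5.** *There are a set $A$, admissible parameters, $j\in A$ and $s_-<s_0<s_+$ such that $\varphi(s)=\max\{\Phi(\nu):m_j=s\}$ satisfies*

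$$\varphi(s_-)=\varphi(s_+)=\Phi^*>\varphi(s_0).$$

*The corresponding double has several fixed points, so condition 1 fails.*

*Proof.* Put $G(w_A)=\log P(w)-\frac12\sum_{l\in A}\log(1+w_l^2/\omega_l)$. The Legendre formula for binary entropy gives

$$\Phi(\nu)=\sup_{w_A}\big(G(w_A)-\mathrm{KL}(\nu\|\nu_w)\big),$$

with optimizer $w_l^2=\omega_lm_l/(1-m_l)$. The function $G$ extends continuously to $[0,\infty]^A$, and its unique maximum in any one coordinate is given by (7). Thus its maximizers form a compact subset of $(0,\infty)^A$ and solve (7). The maximizers of $\Phi$ are exactly the corresponding $\nu_w$.

First take $A=\{1,\dots,k\}$. Let $F_0(m)$ be the minimum of $-\Phi$ with means $m$, at $\omega\equiv1$. At the gadget's own mean $m^\circ$, its normalized Hessian is $R^{-1}-I/2$, which has a negative eigenvalue. So $F_0$ lies strictly above its convex envelope at $m^\circ$.

Choose $\frac12\log\omega$ to be a subgradient of that envelope at $m^\circ$. Then $m^\circ$ is a convex combination of the means of at least two maximizers of $\Phi$. For each $l$, one of these has $m_l\le m_l^\circ$, and hence

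$$\frac{\omega_l}{B^2}\le\omega_l\pi_l^2=\frac{m_l}{1-m_l}\le\frac{m_l^\circ}{1-m_l^\circ}\le Bw_0.$$

These parameters are therefore admissible.

Now choose $A$ minimal such that $G$ has several maximizers for some admissible parameters, and pick $j\in A$. Each maximizer also solves the problem for $A\setminus j$, with parameter $w_j\le B\omega_j<\eta$. By minimality, $w\mapsto w_j$ is injective on the set of maximizers.

That set is compact and real analytic. A real analytic curve has an even number of half-branches at each point [24], so the set cannot be homeomorphic to a nondegenerate closed interval. Its image under $w\mapsto w_j$ therefore has a gap. The same holds for $m_j=w_j^2/(\omega_j+w_j^2)$. ∎

We next form a random *network* from $2n$ copies of the gadget. For each $l\in A$, take $n$ *link variables* of weight $(1,\omega_l)$. Identify the $2n$ terminals $l$ with them uniformly at random, two terminals to each link, independently for different $l$. The other terminals keep their weights $(1,w_l)$. Let $X$ count the links of index $j$ that equal $1$, and let $Z(r)$ be the total weight of $\{X=r\}$.

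**Lemma 6.** *With probability $1-o(1)$,*

$$\log Z(r)\le2n\varphi(r/n)+o(n)\quad\text{for all }r,\qquad\log Z(\lfloor s_\pm n\rfloor)\ge2n\Phi^*-o(n).$$

**Theorem 4.** *If (G) fails, the slow mixing and hardness statements of Theorem 1 hold. In particular, condition 4 fails.*

The proofs are in Supplementary Sections B and C. Lemma 6 gives a bottleneck at $X=s_0n$. For hardness, we cut some links to obtain free terminals that detect the phase. Weak couplings between these terminals then make each network behave as one Ising spin.

## 7 Concluding remarks

For classes of positive or packing type, one fixed point with $\zeta^{-1}<0$ on one clustered model is a finite witness of hardness. If no such witness exists, the Gibbs sampler mixes in polynomial time on every bounded set of weights. This characterizes the threshold, but does not give a procedure for computing it.

We do not determine when uniqueness for unclustered models already suffices, and we make no claim about convergence of the LBP iteration. Proper colorings and parity constraints are not covered. Parity constraints would need a different sampler, because single-variable updates do not connect their solutions.

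---

# Supplementary Material

## A Proof of Theorem 2

### A.1 Two local inequalities

In a model with weights in a bounded set, every feasible assignment of $s$ variables has probability at least $c^s$. The feasible assignments are also connected by single-variable changes. For any such law $\pi$ on $s$ variables,

$$\mathrm{KL}(\nu\|\pi)\le C^s\sum_i\mathbb E_\nu\mathrm{KL}\big(\nu(x_i\mid x_{-i})\,\|\,\pi(x_i\mid x_{-i})\big).\tag{8}$$

Indeed, connectivity gives a spectral gap of at least $C^{-s}$. The logarithmic Sobolev constant is at least the gap divided by $O(1+\log(1/\pi_{\min}))$ [25]. Applying $\operatorname{Var}\sqrt g\le\operatorname{Ent}g$ in each coordinate gives (8). For a product of independent blocks, the corresponding inequality over blocks holds with constant $1$.

The second inequality concerns one variable. Let $\pi\ge c$ on $Q_i$, let $v$ be a fixed nonconstant function, and fix $\delta>0$. For $T\subseteq Q$, write $\pi^T\propto(1+\delta1_T)\pi$. Then

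$$\mathrm{KL}(\nu\|\pi)\le C\sum_{T\subseteq Q}\big(\mathbb E_{\nu^T}v-\mathbb E_{\pi^T}v\big)^2.\tag{9}$$

To see this, put $g=\nu/\pi$ and $t_a=1+\delta1_T(a)$. Up to a factor bounded above and below, the difference on the right is

$$\sum_{a<a'}t_at_{a'}\,\pi_a\pi_{a'}(g_a-g_{a'})(v_a-v_{a'}).$$

The values of a multiaffine polynomial on $\{1,1+\delta\}^Q$ control its coefficients. The pairs with $v_a\ne v_{a'}$ form a connected graph. Hence the sum in (9) is at least $c\operatorname{Var}_\pi g\ge c\,\mathrm{KL}(\nu\|\pi)$.

### A.2 Revealing ports at random

We may assume that a factor with two or more unclamped variables is active at all of them. An inactive incidence $(\alpha,i)$ contributes only a function of $x_i$. We can therefore replace $i$ in $\alpha$ by a new clamped variable, and attach to $i$ a copy of the factor whose other arguments are clamped. This preserves $p$ and the degree bound.

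For each active incidence $e=(\alpha,i)$, draw a subset $T_e\subseteq Q$ with probability proportional to $1+\delta1_{T_e}(x_i)$, independently given $x$. The normalizing constant does not depend on $x_i$. The observation at $e$ is $O_e=(x_{\alpha\setminus i},T_e)$.

For a set $S$ of active incidences, let $O_S=(O_e)_{e\in S}$. If $\delta$ is small, all the laws $p(\cdot\mid O_S)$ are models with weights in one bounded set. In such a model, each $e\in S$ is a port unless its variable is clamped.

With expectations taken under $x\sim\nu$, define

$$\Delta(S)=\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid O_S)\,\|\,p(\cdot\mid O_S)\big),$$

$$a(S,e)=\mathbb E\big(\mathbb E_\nu[v_e\mid O_S]-\mathbb E_p[v_e\mid O_S]\big)^2\qquad(e\in S).$$

We set $v_e=0$ when its variable is clamped. Lemma 2 gives

$$\sum_{e\in S}a(S,e)\le C\Delta(S).\tag{10}$$

Let $\mathcal S$ contain each active incidence independently with probability $\theta$, and put $\Delta(\theta)=\mathbb E\Delta(\mathcal S)$.

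**Step 1: A differential inequality.** Let $e=(\alpha,i)\notin S$. The chain rule, data processing and (8) give

$$\begin{aligned}\Delta(S)-\Delta(S\cup e)&\le\mathbb E\,\mathrm{KL}\big(\nu(x_\alpha\mid O_S)\,\|\,p(x_\alpha\mid O_S)\big)\\&\le C\sum_{e'=(\alpha,j)\text{ active}}\mathbb E\,\mathrm{KL}\big(\nu(x_j\mid O_S,x_{\alpha\setminus j})\,\|\,p(x_j\mid O_S,x_{\alpha\setminus j})\big).\end{aligned}$$

If $e'\in S$, remove $T_{e'}$ from the conditioning in its term. This can only increase the term, because $T_{e'}$ is generated from $x_j$ alone. Every value of $T_{e'}$ has probability at least $c$. Thus, whether or not $e'\in S$, (9) bounds the term by $Ca(S\cup e',e')$.

Differentiating the product measure of $\mathcal S$ and using (10), we obtain

$$-\Delta'(\theta)\le\frac C{1-\theta}\sum_e\mathbb E\,a(\mathcal S\cup e,e)=\frac C{\theta(1-\theta)}\,\mathbb E\sum_{e\in\mathcal S}a(\mathcal S,e)\le\frac{C\Delta(\theta)}{\theta(1-\theta)}.$$

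Hence, for fixed $\theta_1\in(1/2,1)$ and all $\theta\le1/2$,

$$\Delta(\theta)\le\theta^{-C}\Delta(\theta_1).\tag{11}$$

**Step 2: The end of the process.** Call a factor *open* if one of its active incidences is missing from $\mathcal S$. Every other factor has at most one variable that is neither observed nor clamped. So $p(\cdot\mid O_{\mathcal S})$ is a product over the components formed by open factors.

Let $s_i$ be the number of variables in the component of $i$. Factors are open independently, each with probability $O(1-\theta_1)$. There are at most $C^s$ connected sets of $s$ factors that meet $i$. Consequently, for any given constant $C$, the expectation $\mathbb EC^{s_i}$ is bounded if $\theta_1$ is close enough to $1$.

Apply (8) in each component. By the chain rule, conditioning both $\nu$ and $p$ on $O_S$ does not increase the expectation of $D_i$. Therefore

$$\Delta(\theta_1)\le\sum_i\mathbb E[C^{s_i}]\,D_i(\nu)\le CD(\nu).\tag{12}$$

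**Step 3: The start of the process.** For $\theta=1/(2dN)$, the set $\mathcal S$ is empty with probability at least $1/2$. Thus $\mathrm{KL}(\nu\|p)\le2\Delta(\theta)$, and (11) and (12) give the first inequality in (3).

For general $\theta$, the difference $\mathrm{KL}(\nu\|p)-\Delta(S)$ is the divergence between the two laws of $O_S$. This observation depends on $O(|S|)$ variables, so the divergence is at most $C|S|$. Averaging, and using (11) and (12), gives the second inequality. ∎

## B Proof of Lemma 6

Classify configurations by the empirical distribution $\nu$ of the $2n$ terminal vectors. Up to polynomial factors, there are $e^{2nH(\nu)}$ such configurations. For $l\in A$, the random pairing joins only equal values with probability $e^{-nH(m_l)}$, again up to a polynomial factor, provided that $nm_l$ is an integer. Hence

$$\mathbb EZ(r)=\sum_\nu\exp\big(2n\Phi(\nu)+O(\log n)\big),$$

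where the sum is over the polynomially many such $\nu$ with $nm_j=r$. Markov's inequality gives all the upper bounds. Approximating the two maximizers gives $\mathbb EZ(r_\pm)\ge e^{2n\Phi^*-o(n)}$, where $r_\pm=\lfloor s_\pm n\rfloor$.

The second moment has the same form, with a law of pairs $(z,z')$ in place of $\nu$. Its exponent consists of the weight terms of both copies and

$$H(z,z')-\tfrac12\sum_{l\in A}H(z_l,z_l').$$

We have $H(z,z')=H(z)+H(z'\mid z)$ and $H(z_l,z'_l)\ge H(z_l)+H(z'_l\mid z)$. The exponent is therefore at most

$$\Phi(\text{law of }z)+\mathbb E\,\Phi(\text{law of }z'\text{ given }z)\le2\Phi^*.$$

This is an entropy form of the tensorization used in [12]. Thus $\mathbb EZ(r_\pm)^2\le e^{4n\Phi^*+o(n)}$. By the Paley–Zygmund inequality, each event $Z(r_\pm)\ge\frac12\mathbb EZ(r_\pm)$ has probability at least $e^{-o(n)}$.

We finish by concentration, as in [26]. Exchanging the links assigned to two terminals changes $\log Z(r)$ by at most $2\log B$. By the bounded-difference inequality for random permutations, a deviation of $\delta n$ from the mean has probability at most $2e^{-c\delta^2n}$. So the mean of $\log Z(r_\pm)$ is at least $2n\Phi^*-o(n)$, and both lower bounds hold with probability $1-o(1)$. ∎

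## C Proof of Theorem 4

### C.1 A bottleneck that survives cutting

Fix a network satisfying Lemma 6. Choose $\gamma>0$ so small that $e^\gamma<B$ and $\varphi(s)\le\Phi^*-2\gamma$ for $|s-s_0|\le2\gamma$.

A *cut* $\sigma$ selects at most $\epsilon n$ links of index $j$. It splits each into its two terminals and clamps the pair to $00$, $10$ or $11$. The variable $X$ now counts the intact links of index $j$ that equal $1$. Multiply the weight by $e^{\tau X/n}$, where $|\tau|\le\gamma n$. This is an allowed tilt of the links.

Let $Z_\pm(\sigma,\tau)$ be the weights of the two *phases* $\{X>s_0n\}$ and $\{X\le s_0n\}$. Write $\mathbb E_\pm$ and $\Pr_\pm$ for conditioning on them, and put

$$\Lambda(\sigma,\tau)=\log\big(Z_+(\sigma,\tau)/Z_-(\sigma,\tau)\big).$$

Cutting changes $X$ by at most $\epsilon n$ and changes total weights by factors $e^{O(\epsilon n)}$. Fix $\epsilon$ small enough in terms of $\gamma$. By Lemma 6, the event $|X-s_0n|\le\gamma n$ then has weight at most $e^{-\gamma n}\min(Z_+,Z_-)$. It follows that

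$$\partial_\tau\Lambda=\frac{\mathbb E_+X-\mathbb E_-X}{n}\in[\gamma,1],\qquad|\Lambda(\sigma,0)|=O(\epsilon n).\tag{13}$$

So $\Lambda(\sigma,\cdot)$ has a unique zero $\tau(\sigma)$ in $[-\gamma n,\gamma n]$. These estimates tolerate errors $O(\epsilon n)$, so we may replace the finitely many original weights by nearby rationals.

Take the empty cut and $\tau=\tau(\varnothing)$. Each phase has probability $1/2$, and one Gibbs update changes $X$ by at most $1$. The conductance is at most $e^{-\gamma n}$. The network has $O(n)$ variables, which proves exponentially slow mixing.

### C.2 Free terminals that detect the phase

For the reduction, assume access to an FPRAS for $\mathcal C(K)$. Here $K$ is a bounded set, independent of $n$, containing all weights used in this section. We can then sample approximately and estimate bounded expectations to inverse-polynomial accuracy.

**Lemma 7.** *In randomized polynomial time, we can construct a model of size $O(n)$ with $L\ge cn$ unclamped terminals of degree one, all from the same kind of probe, whose average $t$ satisfies $\operatorname{Var}t\ge c$.*

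*Proof.* Let $\sigma$ cut $\lfloor\epsilon n\rfloor-1$ links, and let $i$ be an intact link of index $j$. Let $\sigma^{00},\sigma^{10},\sigma^{11}$ also cut $i$, with the indicated values. Conditioning on the value of that link gives

$$\Lambda(\sigma^{aa},\tau(\sigma))=\log\frac{\Pr_+(z_i=a)}{\Pr_-(z_i=a)}+o(1)\qquad(a=0,1).$$

The error comes from shifting $X$ by one, which affects only the bottleneck. The two logarithms have opposite signs, so (13) yields

$$|\tau(\sigma^{11})-\tau(\sigma^{00})|\ge|\Pr\nolimits_+(z_i=1)-\Pr\nolimits_-(z_i=1)|-o(1).$$

By (13) again, the average of the right side over intact $i$ is at least $\gamma-o(1)$.

Now cut a uniformly random set of $\lfloor\epsilon n\rfloor$ links, giving each the value $00$ or $10$ independently and uniformly. Call this cut $\sigma$. For a cut link $i$, let $\sigma^{(i)}$ change $00$ to $10$, or $10$ to $11$. A uniformly chosen cut link can be regarded as the last one selected. The triangle inequality therefore gives

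$$\mathbb E\,|\tau(\sigma^{(i)})-\tau(\sigma)|\ge\gamma/2-o(1).$$

Passing to $\sigma^{(i)}$ raises one terminal from $0$ to $1$. Let $\rho_i\in[B^{-1},B]$ be the ratio of its probe. With conditional expectations taken at $(\sigma,\tau(\sigma))$,

$$\Big|\log\frac{\mathbb E_+\rho_i}{\mathbb E_-\rho_i}\Big|=|\Lambda(\sigma^{(i)},\tau(\sigma))|\ge\gamma\,|\tau(\sigma^{(i)})-\tau(\sigma)|.$$

The left side is bounded. Hence, with probability at least $c$, there are at least $cn$ terminals of one kind for which the differences $\mathbb E_+\rho_i-\mathbb E_-\rho_i$ have one sign and magnitude at least $c$.

Release these terminals with weight $(1,w)$, for a small constant $w<\eta/(2B)$. Divide the local weight at the base of each of their probes by $1+w\rho_i$. This is an allowed tilt. With the inner variables of the probes summed out, it leaves the law of all other variables unchanged.

A released terminal has conditional mean $w\rho_i/(1+w\rho_i)=w\rho_i+O(w^2)$. Thus the means of $t$ in the two equally likely phases differ by a constant, and $\operatorname{Var}t\ge c$.

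It suffices to know $\tau(\sigma)$ and the differences to a small constant accuracy. A grid search and sampling provide both. We test the final variance by sampling and repeat if necessary. ∎

### C.3 Coupling the averages

Two terminals of the same kind can be joined by a chain of copies of the construction in Lemma 1, with fixed small weights at the intermediate variables. One step has a positive definite $2\times2$ matrix with positive entries. A chain therefore contributes

$$\text{const}\cdot a^{z+z'}e^{Jzz'},\qquad a\in[B^{-1},B],\quad J>0.$$

Diagonalizing the step shows that $J$ is asymptotic to a decreasing geometric sequence in the length of the chain. We cancel $a$ by changing the terminal weights. So any small coupling can be realized within a constant factor, by a chain of logarithmic length with weights in a bounded set.

In the packing type, negative couplings are available too. An active incidence supplies a minimal forbidden set of size at least two. Clamping gives from it a constraint on two variables that forbids only $11$. Inserting this constraint in the middle of the chain reverses the sign of the determinant, and hence of $J$. The geometric decay is preserved.

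Take $\ell$ copies of the model in Lemma 7, with law $p$ and averages $t_1,\dots,t_\ell$. Let $\Theta(t)$ be a quadratic polynomial whose coefficients have absolute sum at most $T$, where $T\ge\ell^2$. In the positive type, assume that its quadratic coefficients are nonnegative.

**Lemma 8.** *Let $0<\delta<1$, and let $n$ be a sufficiently large polynomial in $T/\delta$. With the assumed FPRAS, we can estimate $\mathbb E_{p^{\otimes\ell}}e^\Theta$ within relative error $\delta$. We can also sample from the law proportional to $e^\Theta p^{\otimes\ell}$ within total variation $\delta$. Both take polynomial time and fail with probability at most $\delta$.*

*Proof.* Linear terms are tilts of size at most $T/L$ at the terminals. Put $\delta_1=c\delta^2$, and choose chains with $|J|\in[c\delta_1^2/T,\ \delta_1^2/T]$. For a term $q\,t_at_b$, use $\lfloor q/J\rfloor$ chains with the sign of $q$. Choose their ends independently and uniformly among the terminals of copies $a$ and $b$. The case $a=b$ is allowed.

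There are $O(T^2/\delta_1^2)$ chains. For large enough $L$, all their ends are distinct except with probability $\delta_1$. The resulting model then lies in $\mathcal C(K)$.

For a fixed configuration, the added exponent is $\Theta+Y+O(\delta_1^2)$. Here $Y$ is a sum of independent centered variables whose squared ranges sum to at most $\delta_1^2$. Hoeffding's lemma gives $\mathbb Ee^{2Y}\le e^{\delta_1^2/2}$, and Jensen's inequality gives $\mathbb Ee^Y\ge1$. Hence $\mathbb E|e^Y-1|=O(\delta_1)$.

Sum this bound against $e^\Theta p^{\otimes\ell}$. After removing the known constants contributed by the chains, the expected relative $\ell^1$ error in the weights is $O(\delta_1)$. Markov's inequality proves both assertions. Rounding the tilts to polynomially many bits adds a negligible error. ∎

### C.4 Making the average two-valued

Let $\varrho$ be the law of $t\in[0,1]$, with mean $\bar t$. For $\theta\ge0$, put $\varrho_\theta\propto e^{\theta t^2+h(\theta)t}\varrho$, where $h(\theta)$ keeps the mean equal to $\bar t$. Differentiation gives

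$$h'=-\frac{\operatorname{Cov}(t^2,t)}{\operatorname{Var}t}\in[-2,0],\qquad\frac d{d\theta}\mathbb E\,t^2=\mathbb E\,q_\theta(t)^2.$$

Here $q_\theta$ is the monic quadratic orthogonal to $1$ and $t$ under $\varrho_\theta$. The variance thus remains at least $c$. Since $\mathbb Et^2\le1$, some $\theta\le\delta^{-2}$ satisfies $\mathbb Eq_\theta^2\le\delta^2$.

As an orthogonal polynomial, $q_\theta$ has two roots $t_-<t_+$ in $[0,1]$. The identity $\mathbb Eq_\theta=0$ reads

$$(\bar t-t_-)(t_+-\bar t)=\operatorname{Var}t\ge c.$$

Rounding $t$ to the nearer root moves it by at most $2|q_\theta(t)|/c$, and so by $O(\delta)$ on average. For small $\delta$, it follows that $\varrho_\theta$ is within Wasserstein distance $O(\delta)$ of a two-point law whose separation and whose masses $q_\pm$ are bounded below by a constant.

We find such parameters by searching $0\le\theta\le\delta^{-2}$ and $|h|\le2\delta^{-2}$ with mesh $\delta$. Moving to a grid point changes the law by $O(\delta)$ in total variation. Lemma 8 supplies samples, and polynomially many samples determine a law on $[0,1]$ within Wasserstein distance $\delta$. We therefore obtain $\theta$, $h$, $t_\pm$ and $q_\pm$ in polynomial time.

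### C.5 The reduction

Consider the Ising partition function

$$Z_I=\sum_{s\in\{\pm1\}^\ell}\exp\Big(J_0\sum_{ab\text{ edge}}s_as_b+\sum_ah_as_a\Big)$$

on graphs of maximum degree three. We use two published results.

* For suitable constants $J_0,h_0>0$, approximating $Z_I$ with $h_a\in\{\pm h_0\}$ is #BIS-hard. This is Theorem 2 of [22] for the antiferromagnetic Ising model with a small nonzero field, after the spins on one side of the bipartition are reversed.
* For a sufficiently negative constant $J_0$ and zero fields, there is no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ [8].

Let $s(t)$ be the affine function with $s(t_\pm)=\pm1$, and put

$$\Theta(t)=J_0\sum_{ab\text{ edge}}s(t_a)s(t_b)+\sum_a\Big(h_a-\frac12\log\frac{q_+}{q_-}\Big)s(t_a).$$

Under independent copies of the two-point law, $\mathbb Ee^\Theta=(q_+q_-)^{\ell/2}Z_I$.

Each partial derivative of $\Theta$ is bounded by a constant on $[0,1]^\ell$. Replacing the two-point law by the tilted law in one coordinate therefore changes this expectation by a factor $1+O(\delta)$. Replacing all coordinates changes it by $e^{O(\ell\delta)}$.

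Under the tilted laws, the expectation equals

$$\frac{\mathbb E_{p^{\otimes\ell}}\exp\big(\Theta+\sum_a(\theta t_a^2+ht_a)\big)}{\mathbb E_{p^{\otimes\ell}}\exp\big(\sum_a(\theta t_a^2+ht_a)\big)}.$$

Lemma 8 estimates both terms when $J_0>0$, and also when $J_0<0$ in the packing type. Take $\delta$ to be a small constant times the required accuracy divided by $\ell$. Take $n$ to be a large enough polynomial in $\ell/\delta$ that all uses of Lemma 8 succeed together with high probability. This gives an FPRAS for $Z_I$ and proves the hardness statements. ∎
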